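# Near-Tight Dimension-Free Communication Bounds for Distributed Kernel PCA Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel PCA is mostly used to give each data point $k$ new coordinates for a later learning task. Balcan, Liang, Song, Woodruff and Xie compute such coordinates on $s$ servers by first broadcasting a subspace of the feature space. For points in $\mathbb R^d$ and relative error $\epsilon$, this costs $\tilde O(sdk/\epsilon+s\,\mathrm{poly}(k/\epsilon))$ words. We determine how far the cost can be reduced when each server needs only its own rows of a well-conditioned $n\times k$ embedding.

We prove that $\Omega(sk^2/\epsilon+k^2/\epsilon^2)$ bits are necessary, with any number of rounds. This holds for polynomial kernels of any fixed degree and for the Gaussian kernel, when $s,k\ge2$, $\epsilon$ is below a constant and $d\ge k/\epsilon^2+2$. We also give a constant-round protocol with shared randomness that matches the bound up to logarithmic factors, for every bounded kernel and every $d$. It incurs an additive error $\Delta$ at a cost polylogarithmic in $1/\Delta$, and the lower bound permits an inverse polynomial $\Delta$. So for this task the term involving $d$ can be removed, and the optimal polynomial in $k/\epsilon$ is determined.

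## 1 Introduction

Kernel Principal Component Analysis (KPCA) finds a $k$-dimensional subspace of a kernel feature space that approximates the data. In practice one computes the top $k$ eigenvectors of the kernel matrix, and row $j$ of the result becomes the new representation of point $j$. We call this matrix the *embedding*.

Balcan et al. (2015) gave a relative-error algorithm for KPCA on data spread over $s$ servers. It sends $\tilde O(k/\epsilon)$ data points to every server, which accounts for the leading term $sdk/\epsilon$. The remaining term is $sk^2/\epsilon^3$ in the published version (Balcan et al., 2016). Their applications to clustering and regression then work with the projected data. They also give a subroutine, with no dependence on $d$, in which each server learns only the leverage scores of its own points.

This suggests asking what it costs for each server to learn only the embedding of its own points. Known lower bounds of order $sdk$ do not answer the question, because they rely on the output revealing vectors in $\mathbb R^d$. In this paper we answer it up to logarithmic factors.

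### 1.1 Overview of Main Results

Server $i\in[s]$ holds the columns of $A^i\in\mathbb R^{d\times n_i}$ and talks only to a center. Let $A=[A^1,\dots,A^s]$ have $n$ columns. Let $\kappa$ be a positive semidefinite kernel with feature map $\phi$, and write
$$\Phi=\phi(A),\qquad \tau=\|\Phi-[\Phi]_k\|_F^2,$$
where $[\Phi]_k$ is the best rank-$k$ approximation. Let $P_V$ denote the orthogonal projector onto the column space of $V$.

**Definition 1** A matrix $V$ with $n$ rows and at most $k$ columns is a *rank-$k$ $(1+\epsilon,\Delta)$-embedding* of $A$ if
$$\tfrac12I\preceq V^\top V\preceq 2I\qquad\text{and}\qquad\|\Phi-\Phi P_V\|_F^2\le(1+\epsilon)\tau+\Delta .$$
A protocol computes $V$ if every server outputs the rows that belong to its own points.

The top $k$ eigenvectors of the kernel matrix satisfy this with no error. Communication is the worst-case total number of bits, and all parties share random coins.

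**Theorem 2 (lower bound)** Let $\kappa$ be $\langle x,y\rangle^q$ for a fixed $q\ge1$, or $e^{-\|x-y\|^2/2}$. There are an absolute constant $\epsilon_0>0$ and a constant $c_\kappa$ such that the following holds. Let $s,k\ge2$, $\epsilon\le\epsilon_0$, $d\ge k/\epsilon^2+2$ and $\Delta\le(\epsilon/sk)^{c_\kappa}$. Every protocol that computes a rank-$k$ $(1+\epsilon,\Delta)$-embedding with probability at least $0.9$ communicates
$$\Omega\!\left(\frac{sk^2}{\epsilon}+\frac{k^2}{\epsilon^2}\right)$$
bits. This holds even if each server has at most $2k$ points, all in the unit ball and with $O(\log(sk/\epsilon))$-bit coordinates.

**Theorem 3 (upper bound)** Let $\kappa$ be any positive semidefinite kernel with $\kappa(x,x)\le1$ on the data, and let $0<\epsilon\le1/2$ and $0<\Delta\le1$. There is a constant-round protocol (Algorithm 1) that, with probability at least $0.9$, computes a rank-$k$ $(1+\epsilon,\Delta)$-embedding with $\|V^\top V-I\|_2\le\epsilon$. It communicates
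$$\left(\frac{sk^2}{\epsilon}+\frac{k^2}{\epsilon^2}\right)\cdot\mathrm{polylog}\,\frac{nsk}{\epsilon\Delta}$$
bits.

On the instances of Theorem 2, the two bounds differ by a factor $\mathrm{polylog}(sk/\epsilon)$, for every number of servers. We bound communication only, and make no claim about running time.

Theorem 3 also improves the leverage score subroutine of Balcan et al. (2015, Theorem 4). Up to the additive error $\Delta$, the leverage scores of $V^\top$ are leverage scores of $\Phi$ with respect to rank $k$ in their sense. Their subroutine uses $O(sk^2/\epsilon^4)$ words and a proxy matrix of rank $O(k/\epsilon)$.

**Corollary 4** Under the assumptions and communication bound of Theorem 3, each server obtains $(1\pm\epsilon)$-approximations to the leverage scores of its points in a matrix $E$ of rank at most $k$ with $\min_X\|\Phi-XE\|_F^2\le(1+\epsilon)\tau+\Delta$.

Indeed, take $E=V^\top$ and use the squared row norms of $V$.

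Definition 1 cannot be strengthened to demand coordinates in an orthonormal basis of the feature space. For the linear kernel, $k=2$ and two unit vectors, such coordinates reveal the inner product to within $O(\sqrt\Delta)$. That takes $\Omega(\min\{d,1/\Delta\})$ bits (Chakrabarti and Regev, 2012).

### 1.2 Overview of Main Techniques

For the lower bound, two servers hold random frames that have correlation $\rho$ after a hidden rotation. The rotation carries $\Omega(k^2)$ bits, and each transmitted bit reveals only about $\rho^2$ of them. We show that the embedding reveals the rotation in two situations. If the two frames have equal weight, this happens for $\rho\approx\epsilon$ and gives the term $k^2/\epsilon^2$. If one frame is very heavy, it happens for $\rho\approx\sqrt\epsilon$ at most servers simultaneously, which gives $sk^2/\epsilon$.

For the upper bound, a shared Gaussian process sketches the rows of $\Phi$, and importance sampling sketches its columns. The standard guarantee needs about $k/\epsilon^2$ rows and columns, hence $k^2/\epsilon^4$ entries. We can afford only $k^2/\epsilon^2$.

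The saving comes from a tradeoff. A sketch with $\tilde O(k/\epsilon)$ rows and columns already isolates a space that contains a good solution. Its dimension is $O(r)$, for a data-dependent $r$ between $k$ and $k/\epsilon$. When $r$ is large, the $k$-th singular value is small compared with the tail, and relative accuracy $\gamma\approx\epsilon r/k$ inside this space suffices. We reach that accuracy by reading $\tilde O(r^2/\gamma^2)=\tilde O(k^2/\epsilon^2)$ random entries of a larger sketch. A low-rank prediction is subtracted from those entries, so large singular values do not increase the variance.

### 1.3 Related Work

Boutsidis et al. (2016) solve distributed linear PCA with $O(sdk)+\mathrm{poly}(sk/\epsilon)$ words. They show that order $sdk$ is necessary even if each server outputs only its projected points as vectors in $\mathbb R^d$, and they record an $\Omega(1/\epsilon^2)$ bound. Their two-sided sketch can be adapted to compute an embedding with $O(sk^2/\epsilon^4)$ words. Cohen et al. (2015) use a shared random projection to make distributed $k$-means nearly independent of $d$. We know of no matching bounds for Definition 1, even for the linear kernel.

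Our lower bound rests on the interactive strong data processing inequality of Hadar et al. (2019). Rahmani et al. (2025) extended that work to a $\tilde\Theta(d_1d_2/\epsilon^2)$ bound for estimating a cross-covariance matrix, and Lemma 10 below is a variant of their lower bound. What we add is the reduction to KPCA embeddings and the many-server instance. Averaging over servers follows Phillips et al. (2012).

The algorithm uses ridge leverage scores (Alaoui and Mahoney, 2015; Cohen et al., 2017; Musco and Musco, 2017), sketched regression (Sarlós, 2006), entrywise sampling (Achlioptas and McSherry, 2007) and an argument in the style of Wedin (1972). The new ingredient is the tradeoff between $r$ and $\gamma$, together with an estimator that attains it.

## 2 Review of Techniques

### 2.1 Notations

Let $\phi_j$ be the columns of $\Phi$, let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, and put $K=\Phi^\top\Phi$ and $\bar\tau=\tau+\Delta$. In the analysis we identify the span of the $\phi_j$ with a subspace of $\mathbb R^n$. For a matrix $X$ and $r\ge1$, set
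$$\|X\|_{(r)}^2=\|X\|_2^2+\|X\|_F^2/r,\qquad \mathrm{sym}(X)=(X+X^\top)/2 .$$
In a matrix identity, $O(a)$ stands for a matrix of spectral norm $O(a)$.

Let $\mathcal N=nsk/(\epsilon\Delta)$ and $\chi=\log\mathcal N$. The notation $\tilde O$ hides powers of $\chi$. "With high probability" means with failure probability an inverse polynomial in $\mathcal N$ of a degree we may choose. We take union bounds over such events without comment.

### 2.2 Subspace Embeddings

A *Gaussian sketch* $S$ with $t$ rows has independent $N(0,1/t)$ entries. To apply it in feature space, the parties share $t$ independent centered Gaussian processes $g_1,\dots,g_t$ with covariance $\kappa$, and set $S\phi(x)=(g_a(x))_{a\le t}/\sqrt t$. For a polynomial kernel, each $g_a$ is a homogeneous polynomial with Gaussian coefficients. A server can therefore sketch its own points without communication.

**Fact 1** (Cohen et al., 2016) Fix $X,Y$, $r\ge 1$ and $0<\gamma<1$. If $t$ is at least a large constant times $(r+\chi)/\gamma^2$, then with high probability
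$$\|X^\top(S^\top S-I)Y\|_2\le\gamma\|X\|_{(r)}\|Y\|_{(r)} .$$

Direct calculation also gives $\mathbb E\|X^\top(S^\top S-I)Y\|_F^2\le2\|X\|_F^2\|Y\|_F^2/t$.

### 2.3 Leverage Score Sampling

For $\eta>0$, the ridge leverage scores are
$$\ell_j(\eta)=\big(K(K+\eta I)^{-1}\big)_{jj}=\phi_j^\top(\Phi\Phi^\top+\eta I)^{-1}\phi_j=\min_x\Big(\|x\|^2+\tfrac1\eta\|\phi_j-\Phi x\|^2\Big).\tag{1}$$
Their sum is $\mathrm{df}(\eta)=\sum_i\sigma_i^2/(\sigma_i^2+\eta)\le k+\tau/\eta$. For $\eta\le\lambda$ we have $\ell_j(\eta)\le(\lambda/\eta)\ell_j(\lambda)$.

**Fact 2** (matrix Bernstein; Tropp, 2015) Let $\Psi$ be a random matrix with dimensions polynomial in $\mathcal N$. Suppose $\|\Psi\|_2\le R$ and $\|\mathbb E\Psi\Psi^\top\|_2,\|\mathbb E\Psi^\top\Psi\|_2\le v$. With high probability, the average of $p$ independent copies is within $O(\sqrt{v\chi/p}+R\chi/p)$ of $\mathbb E\Psi$ in spectral norm.

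Given a distribution $\pi$ on $[n]$, a *sampling matrix* $T\in\mathbb R^{n\times m}$ has independent columns $e_j/\sqrt{m\pi_j}$ with $j\sim\pi$. Call a matrix $X$ with $n$ rows *$r$-flat* if $\|X\|_2=O(1)$ and $\|X_{j:}\|^2=O(r\pi_j)$ for all $j$. If $X,Y$ are $r$-flat, $\gamma<1$, and $m$ is at least a large constant times $r\chi/\gamma^2$, then Fact 2 gives, with high probability,
$$\|X^\top(TT^\top-I)Y\|_2\le\gamma.\tag{2}$$
For arbitrary $X,Y$, direct calculation gives
$$\mathbb E\|X^\top(TT^\top-I)Y\|_F^2\le\frac1m\sum_j\frac{\|X_{j:}\|^2\|Y_{j:}\|^2}{\pi_j}.\tag{3}$$

### 2.4 Communication and Correlation

**Fact 3** (Hadar et al., 2019, inequality (10), from their Theorems 4 and 5) Alice holds $X$ and Bob holds $Y$, where the coordinate pairs $(X_l,Y_l)$ are independent standard Gaussian pairs with correlation $\rho$. Let $\Pi$ be the transcript of a $c$-bit interactive protocol, and let $\mathbb P^\rho$ be the law of $(\Pi,Y)$. Then $D_{\rm KL}(\mathbb P^\rho\|\mathbb P^0)\le\rho^2c$, measured in bits.

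**Fact 4** (Szarek, 1998) For every $b\ge1$ there is a set $\mathcal U$ of $b\times b$ orthogonal matrices with pairwise Frobenius distances $\Omega(\sqrt b)$ and $|\mathcal U|\ge\max\{2,2^{\Omega(b^2)}\}$.

## 3 Algorithm

Fix a small constant $c_0$, and then a large constant $c_1$. All sketches and samples below are drawn independently. We describe the protocol with real numbers and treat rounding in Section 4.5.

> **Algorithm 1** Distributed KPCA Embedding
>
> **1. Weights.** Take a Gaussian sketch $S_0$ with $c_1k\chi$ rows. The center sums the local Gram matrices and broadcasts $G=S_0\Phi\Phi^\top S_0^\top$. Let $\lambda$ be the first of $n,n/2,n/4,\dots$ for which $\mathrm{tr}\,G(G+\lambda I)^{-1}>3k$ or $k\lambda\le\Delta$. Point $j$ gets weight $1+\lfloor n\tilde\ell_j\rfloor$, where $\tilde\ell_j=(S_0\phi_j)^\top(G+\lambda I)^{-1}S_0\phi_j$. Let $\pi$ be proportional to the weights. Servers report their total weights, so the center can request samples from $\pi$.
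>
> **2. Coarse subspace.** Let $t=c_1k\chi/\epsilon$. Take a Gaussian sketch $S$ with $t$ rows and a sampling matrix $T$ with $t$ columns. The center collects $Y=S\Phi T$ and sets
> $$\nu=\epsilon\lambda,\qquad\mu=\max\{\nu,\ \min\{\lambda,\ \sigma_k(Y)^2/300\}\}.$$
> Let the diagonal matrix $\Lambda$ hold the $M$ singular values of $Y$ that are at least $\sqrt{8\mu}$, and let $W$ hold their left singular vectors. If $M=0$, output the empty embedding.
>
> **3. Refinement.** Set $r=k\lambda/\mu$, $\gamma=c_0\epsilon\lambda/\mu$ and $N=c_1r\chi/\gamma^2$. Take a Gaussian sketch $S'$ with $N$ rows and a sampling matrix $T'$ with $N$ columns. Define $B_1=(S\Phi T')^\top$ and $B_2=S'\Phi T'$; these are not sent in full. The center forms the predictions $\hat B_1,\hat B_2$ described below, and then:
> - runs Algorithm 2 twice on $(B_1,W\Lambda^{-1})$ to get $\tilde Q_1,\tilde Q_2$, and sets $G_1=\mathrm{sym}(\tilde Q_1^\top\tilde Q_2)$;
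> - runs Algorithm 2 twice on $(B_2,\tilde Q_1G_1^{-1/2})$ to get $\tilde H_1,\tilde H_2$, and sets $G_2=\mathrm{sym}(\tilde H_1^\top\tilde H_2)$;
> - lets $\Gamma$ hold the top $\min\{k,M\}$ eigenvectors of $G_2$, and sets $C=T'\tilde Q_1G_1^{-1/2}\Gamma$.
>
> **4. Embedding.** The center sends each nonzero row of $C$ to the owner of that point. Let $L=\Phi C$, and take a Gaussian sketch $S_2$ with $t$ rows. The center sums the local contributions to $S_2L$ and broadcasts the result. Each server computes its columns of $Z=(S_2L)^\dagger S_2\Phi$. The matrix $ZZ^\top$ is summed and broadcast, and the output is $V=Z^\top(ZZ^\top)^{-1/2}$.

The predictions use a sampling matrix $T_0$ with $c_1k\chi$ columns and a Gaussian sketch $S_1$ with $c_1^2k\chi$ rows. The center collects $S\Phi T_0$, $S'\Phi T_0$, $S_1\Phi T_0$ and $S_1\Phi T'$. For each point $j$ sampled by $T'$, it computes
$$f_j=\arg\min_f\ \|S_1(\phi_j-\Phi T_0f)\|^2+\lambda\|f\|^2 .$$
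It obtains $\hat B_1,\hat B_2$ by replacing each $\phi_j$ with $\Phi T_0f_j$ in the definitions of $B_1,B_2$.

> **Algorithm 2** Sampled Product
>
> **Input:** an $N\times m$ matrix $B$ whose entries the center can request, a prediction $\hat B$, and a matrix $X\in\mathbb R^{m\times M}$ known to the center.
>
> **1.** Draw $p=\tilde O(Nr)$ independent pairs $(i,j)$. Here $i$ is uniform, and $j$ has probability $w_j=\frac12\big(1/m+\|X_{j:}\|^2/\|X\|_F^2\big)$.
>
> **2.** Request these entries, and return $\hat BX+\frac1p\sum_{(i,j)}\frac N{w_j}(B-\hat B)_{ij}\,e_iX_{j:}$.

Every requested entry is known to a single server, namely the owner of the sampled point.

## 4 Analysis

### 4.1 Sampling Weights

**Lemma 5** With high probability, $\Delta/2\le k\lambda\le\bar\tau$, and for every $j$ we have $\ell_j(\lambda)\le38k\pi_j$ and $\pi_j\ge1/(19kn)$.

**Proof** Fix $\eta$ with $\mathrm{df}(\eta)\le12k$, and fix $j$ with $\phi_j\neq0$. Let $x_j$ attain the minimum in (1), and let $u_j=\phi_j-\Phi x_j$. For any $x$ we can write $\phi_j-\Phi x=Xz$, where
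$$X=\Big[\Phi(K+\eta I)^{-1/2},\ \frac{u_j}{\sqrt{\eta\ell_j(\eta)}}\Big],\qquad z=\Big((K+\eta I)^{1/2}(x_j-x),\ \sqrt{\eta\ell_j(\eta)}\Big).$$
Here $\|z\|^2=\|\phi_j-\Phi x\|^2+\eta\|x\|^2$, $\|X\|_2^2\le2$ and $\|X\|_F^2\le12k+1$. By Fact 1, applying $S_0$ changes the objective in (1) by a factor $1\pm\frac14$, for all $x$ at once. So the scores of $S_0\Phi$ at $\eta$ are within $1\pm\frac14$ of the true scores. We use only the weaker factor $1\pm\frac12$.

The search starts with $\mathrm{df}(n)\le1$. If $\mathrm{df}(\eta)\le12k$ and the search continues past $\eta$, then $\mathrm{df}(\eta)\le6k$, and so $\mathrm{df}(\eta/2)\le12k$. By induction, the approximation holds at $\lambda$.

When the search stops, either $k\lambda\le\Delta$, or $2k<\mathrm{df}(\lambda)\le k+\tau/\lambda$. In both cases $k\lambda\le\bar\tau$. The halving rule gives $k\lambda\ge\Delta/2$. Finally, the weights sum to at most $19kn$, and weight $j$ is at least $\max\{1,n\ell_j(\lambda)/2\}$. ∎

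We condition on this event. From now on $x_j$ and $u_j$ refer to $\eta=\lambda$. Since $k\lambda=\mu r$ and $k\le r\le k/\epsilon$,
$$\|x_j\|^2=O(r\pi_j),\qquad\|u_j\|^2=O(\mu r\pi_j).\tag{4}$$

### 4.2 The Coarse Subspace

Put $E=S\Phi$, $Q=E^\top W\Lambda^{-1}$ and $\Phi_\perp=\Phi(I-P_Q)$. No party holds these matrices.

**Lemma 6** With probability at least $0.98$, all of the following hold.

(a) $M=O(r)$, $\frac12I\preceq Q^\top Q\preceq3I$, and $Q$ is $r$-flat.

(b) $\Phi_\perp^\top/\sqrt\mu$ is $r$-flat, and $\|\Phi x\|^2\ge2\mu\|x\|^2$ for $x$ in the column space of $Q$.

(c) If $\mu<\lambda$, then $\sigma_k^2=O(\mu)$.

(d) Some $X^*=X^*P_Q$ of rank at most $k$ has $\|\Phi-X^*\|_F^2\le\tau+O(\epsilon\bar\tau)$.

**Proof** We have $\mathrm{df}(\nu)\le38k/\epsilon$. Fact 1 applied to $\Phi(K+\nu I)^{-1/2}$ gives
$$\tfrac12(K+\nu I)\preceq E^\top E+\nu I\preceq\tfrac32(K+\nu I).\tag{5}$$
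Also $\|Su_j\|^2\le2\|u_j\|^2$ for all $j$. By (1), the scores of $E$ at $\lambda$ are then at most $2\ell_j(\lambda)$. So $E^\top(EE^\top+\nu I)^{-1/2}$ is $(k/\epsilon)$-flat, and (2) gives
$$\tfrac12(EE^\top+\nu I)\preceq YY^\top+\nu I\preceq\tfrac32(EE^\top+\nu I).\tag{6}$$
Consequently $\sigma_i(Y)^2+\nu$ lies between $\frac14$ and $\frac94$ times $\sigma_i^2+\nu$. If $\mu<\lambda$, then $\sigma_k(Y)^2\le300\mu$, which proves (c).

*Part (a).* If $\sigma_i(Y)^2\ge8\mu$, then $\sigma_i^2\ge\mu$. Hence $M\le2\,\mathrm{df}(\mu)\le76r$. By (6),
$$\tfrac23YY^\top-\tfrac\nu3I\preceq EE^\top\preceq2YY^\top+\nu I.$$
This gives the bounds on $Q^\top Q$. It also shows that $\Pi=I-WW^\top$ satisfies $\|\Pi E\|_2^2\le17\mu$. Flatness follows from (4) and the identity $Q^\top e_j=Q^\top x_j+\Lambda^{-1}W^\top Su_j$.

*Part (b).* By (5), every $y$ satisfies
$$\|\Phi y\|^2\le2\|Ey\|^2+\nu\|y\|^2\le2\|W^\top Ey\|^2+35\mu\|y\|^2.$$
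Since $W^\top E=\Lambda Q^\top$, this gives $\|\Phi_\perp\|_2^2\le35\mu$.

Now take $y=x_j-P_Qe_j$. Then $\Phi_\perp e_j=u_j+\Phi y$ and $W^\top Ey=-W^\top Su_j$. Also $\|y\|^2=O(r\pi_j)$ by (a) and (4). Hence $\|\Phi_\perp e_j\|^2=O(\mu r\pi_j)$.

For $x$ in the column space of $Q$, we have $\|Ex\|^2\ge\|\Lambda Q^\top x\|^2\ge4\mu\|x\|^2$. Then (5) gives $\|\Phi x\|^2\ge2\mu\|x\|^2$.

*Part (d).* Let $h$ be the number of $i\le k$ with $\sigma_i^2\ge128\nu$. This number does not depend on $S$ or $T$. Write $\Phi=U_1\Sigma U_2^\top+\Phi_-$, where the first term is the rank-$h$ truncated SVD. Then
$$\|\Phi_-\|_F^2\le\tau+128\epsilon\bar\tau.$$
If $h=0$, take $X^*=0$. Otherwise we claim $\sigma_h^2\ge128\mu$. This is immediate if $\mu=\nu$. If $\mu>\nu$, it follows from $300\mu\le\sigma_k(Y)^2\le\frac94(\sigma_k^2+\mu)$.

Expanding $\ell_j(\lambda)$ in the singular basis gives
$$\|U_2^\top e_j\|^2\le(1+\lambda/\sigma_h^2)\,\ell_j(\lambda),\qquad\|\Phi_-e_j\|^2\le(\sigma_{h+1}^2+\lambda)\,\ell_j(\lambda).$$
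In particular $U_2$ is $(k/\epsilon)$-flat. So the Gram matrices of $\hat U_1=SU_1$ and $\hat U_2=T^\top U_2$ lie between $\frac12I$ and $\frac32I$. Using the first inequality when $\sigma_h^2\ge\lambda$, and the second otherwise, we also get
$$\sum_j\|U_2^\top e_j\|^2\,\|\Phi_-e_j\|^2/\pi_j=O(k\bar\tau).$$

Write $Y=\hat U_1\Sigma\hat U_2^\top+Y'$ with $Y'=S\Phi_-T$. Note that $U_1^\top\Phi_-=0$ and $\Phi_-U_2=0$. By (3), the second-moment bound in Section 2.2 and the independence of $S$ and $T$, each of
$$\|Y'\hat U_2\|_F^2,\qquad\|\hat U_1^\top Y'\|_F^2,\qquad\|\hat U_1^\top S\Phi_-\|_F^2$$
has expectation $O(k\bar\tau/t)$. With probability $0.99$, all three are at most $\xi^2:=\epsilon\bar\tau$.

Let $\Pi'$ project onto the complement of the right singular vectors of $Y$ that belong to $\Lambda$. Then $\Pi Y=Y\Pi'=\Pi Y\Pi'$, and this matrix has norm at most $\theta=\sqrt{8\mu}$. Put $a_1=\|\Pi\hat U_1\|_F$ and $a_2=\|\Pi'\hat U_2\|_F$. We have
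$$\Pi\hat U_1\Sigma\,(\hat U_2^\top\hat U_2)=(\Pi Y)\,\Pi'\hat U_2-\Pi Y'\hat U_2 .$$
Since $\sigma_h\ge4\theta$, this gives $2\theta a_1\le\theta a_2+\xi$. The transposed argument gives $2\theta a_2\le\theta a_1+\xi$. Hence $a_1\le\xi/\theta$.

Take $X^*=U_1\hat U_1^\dagger WW^\top E$, so that $X^*=X^*P_Q$. Then
$$\Phi-X^*=\Phi_--U_1\big(\hat U_1^\dagger S\Phi_--\hat U_1^\dagger\Pi E\big).$$
The bracket has Frobenius norm at most $2\xi+2a_1\sqrt{17\mu}\le5\xi$. The two terms on the right are orthogonal, which proves (d). ∎

### 4.3 Sampled Products

**Lemma 7** Consider a call of Algorithm 2, and write its output as $BX+\Xi$. Let $F$ be a matrix with $N$ rows that is determined before the call. With high probability,
$$\|\Xi\|_2=O(\sqrt\mu)\,\|X\|_2,\qquad\|F^\top\Xi\|_2=O(\gamma\sqrt\mu)\,\|F\|_{(r)}\|X\|_2 .$$

**Proof** We first bound the prediction error. The matrix $\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1/2}$ is $k$-flat. By (2),
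$$\Phi T_0T_0^\top\Phi^\top+\lambda I\succeq\tfrac12(\Phi\Phi^\top+\lambda I).$$
It follows that
$$\min_f\ \|\phi_j-\Phi T_0f\|^2+\lambda\|f\|^2=\lambda\,\phi_j^\top(\Phi T_0T_0^\top\Phi^\top+\lambda I)^{-1}\phi_j\le2\lambda\ell_j(\lambda).$$
For every $j\in[n]$, the sketch $S_1$ preserves squared norms within $1\pm\frac12$ on the span of $\phi_j$ and $\Phi T_0$. Thus
$$\|\phi_j-\Phi T_0f_j\|^2\le6\lambda\ell_j(\lambda)=O(\mu r\pi_j).$$
The rows of $S$ and $S'$ are independent of $T_0$ and $S_1$. Gaussian tail bounds therefore show that, for both $B=B_1$ and $B=B_2$,
$$|(B-\hat B)_{ij}|^2\le\frac{\beta}{Nm}\quad\text{for all }i,j,\qquad\text{where }\beta=\tilde O(\mu r).$$

Now condition on everything before the call. The matrix $F^\top\Xi$ is the centered average of $p$ copies of
$$\Psi=\frac N{w_j}(B-\hat B)_{ij}\,F_{i:}^\top X_{j:}.$$
By the AM–GM inequality, $w_j\ge\|X_{j:}\|/(\sqrt m\,\|X\|_F)$. Hence $\|\Psi\|_2\le\sqrt{N\beta}\,\|F\|_2\|X\|_F$. Using each of the two terms of $w_j$ separately,
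$$\mathbb E\Psi\Psi^\top\preceq2\beta\|X\|_F^2\,F^\top F,\qquad\mathbb E\Psi^\top\Psi\preceq2\beta\|F\|_F^2\,X^\top X.$$
Choose $p\ge N$ to be a large constant times $N\chi^2\beta/\mu$, which is $\tilde O(Nr)$. Fact 2 gives
$$\|F^\top\Xi\|_2\le\sqrt{\mu/N}\,\big(\|F\|_F\|X\|_2+\|F\|_2\|X\|_F\big).$$
We have $\|X\|_F=O(\sqrt r)\|X\|_2$ and $r/N\le\gamma^2$. This proves the second claim, and $F=I$ gives the first. ∎

### 4.4 Refining the Subspace

Let $\bar Q=Q(Q^\top Q)^{-1/2}$ and $H=\Phi\bar Q$. Let $\bar C=T'\tilde Q_1G_1^{-1/2}$ and $\tilde H=\Phi\bar C$, so that $L=\tilde H\Gamma$. Note that $\gamma\le c_0$.

**Lemma 8** With high probability $\sigma_{\min}(\tilde H)\ge\sqrt\mu$, and there are matrices $D_0=O(\gamma\sqrt\mu)$ and $D_1,D_2=O(\gamma)$ such that
$$\tilde H=(H+D_0)(I+D_2),\qquad G_2=\tilde H^\top(I+D_1)^\top(I+D_1)\tilde H.$$

**Proof** Write $\tilde Q_a=T'^\top Q+\Xi_a$ for $a=1,2$. Since $\|W\Lambda^{-1}\|_2\le\mu^{-1/2}$, Lemma 7 gives $\Xi_a=O(1)$ and $F^\top\Xi_a=O(\gamma\|F\|_{(r)})$. By (2) and Lemma 6,
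$$Q^\top T'T'^\top Q=Q^\top Q+O(\gamma),\qquad\Phi_\perp T'T'^\top Q=O(\gamma\sqrt\mu),\qquad\Phi_\perp T'=O(\sqrt\mu).$$
Flatness also gives $\|\Phi_\perp T'\|_F^2=O(\mu r)$.

Test $\Xi_1$ against $F=T'^\top Q$ and $F=(\Phi_\perp T')^\top$, and test $\Xi_2$ against $F=\tilde Q_1$. This yields
$$Q^\top T'\tilde Q_1=Q^\top Q+O(\gamma),\qquad\Phi_\perp T'\tilde Q_1=O(\gamma\sqrt\mu),\qquad G_1=Q^\top Q+O(\gamma).$$
The inverse square root is Lipschitz in spectral norm on matrices bounded below by $\frac14I$. So $\bar Q^\top\bar C=I+D_2$ with $D_2=O(\gamma)$. Therefore
$$\tilde H=H\bar Q^\top\bar C+\Phi_\perp\bar C=(H+D_0)(I+D_2),\qquad D_0=O(\gamma\sqrt\mu).$$
Lemma 6(b) gives $\sigma_{\min}(H)\ge\sqrt{2\mu}$. For small $c_0$, it follows that $\sigma_{\min}(\tilde H)\ge\sqrt\mu$.

Next write $\tilde H_a=S'\tilde H+\Xi_a'$, and let $J=(\tilde H^\top\tilde H)^{-1/2}$, so that $\|J\|_2\le\mu^{-1/2}$. The matrix $U=\tilde HJ$ has $M$ orthonormal columns and is independent of $S'$. We have
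$$J\tilde H_1^\top\tilde H_2J=(S'U)^\top(S'U)+(\Xi_1'J)^\top S'U+(\tilde H_1J)^\top\Xi_2'J.$$
The first term is $I+O(\gamma)$ by Fact 1. The other two are $O(\gamma)$ by Lemma 7, with $F=S'U$ and $F=\tilde H_1J$; both have $M$ columns and norm $O(1)$. So $JG_2J=I+O(\gamma)$. Take $D_1=U\big((JG_2J)^{1/2}-I\big)U^\top$. ∎

The next lemma shows why accuracy $\gamma$ is enough, although $\gamma$ may be much larger than $\epsilon$.

**Lemma 9** On the events of Lemmas 6 and 8, $\|\Phi-P_L\Phi\|_F^2\le\tau+O(\epsilon\bar\tau)$.

**Proof** Let $\|X\|_{[2k]}$ be the Euclidean norm of the $2k$ largest singular values of $X$. This norm is unitarily invariant, so the truncated SVD is optimal for it. If $X$ has rank at most $2k$, then $|\langle X,X''\rangle|\le\|X\|_{[2k]}\|X''\|_{[2k]}$ for every $X''$. Put
$$\omega^2=k\mu+\sum_{k<i\le3k}\sigma_i^2.$$

Let $\mathcal T(X)=(I+D_1)X(I+D_2)$. The Gram matrix of $\mathcal T(H+D_0)$ is $G_2$. So its best approximation of rank at most $k$ is $\mathcal T(X')$, where
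$$X'=\tilde H\Gamma\Gamma^\top(I+D_2)^{-1}.$$
The columns of $X'$ lie in the span of $L$.

Set $R'=H+D_0-X'$ and $R^*=H+D_0-[H]_k$. Since $\sigma_i(H)\le\sigma_i$, we have $\|R^*\|_{[2k]}=O(\omega)$. By optimality, $\mathcal TR'$ is no larger than $\mathcal TR^*$ in either $\|\cdot\|_{[2k]}$ or $\|\cdot\|_F$. In particular $\|R'\|_{[2k]}=O(\omega)$.

The difference $R'-R^*$ has rank at most $2k$. The map $\mathcal T^*\mathcal T$ differs from the identity by $O(\gamma)$ in the norm $\|\cdot\|_{[2k]}$, and $\|D_0\|_{[2k]}=O(\gamma\omega)$. Hence
$$\begin{aligned}\|H-X'\|_F^2-\|H-[H]_k\|_F^2&=\langle R'-R^*,R'+R^*\rangle-2\langle R'-R^*,D_0\rangle\\&\le\|\mathcal TR'\|_F^2-\|\mathcal TR^*\|_F^2+O(\gamma\omega^2)\\&\le O(\gamma\omega^2).\end{aligned}$$

If $\mu=\lambda$, then $\gamma\le\epsilon$ and $\omega^2\le2\bar\tau$. If $\mu<\lambda$, then $\omega^2=O(k\mu)$ by Lemma 6(c), and $\gamma k\mu\le\epsilon k\lambda$. In both cases $\gamma\omega^2=O(\epsilon\bar\tau)$. Finally,
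$$\|\Phi-P_L\Phi\|_F^2\le\|H-X'\|_F^2+\|\Phi_\perp\|_F^2\le\|\Phi-X^*\|_F^2+O(\epsilon\bar\tau),$$
and Lemma 6(d) applies. ∎

### 4.5 Computing the Embedding: Proof of Theorem 3

**Accuracy.** If $M=0$, Lemma 6(d) shows that the empty embedding has error $\tau+O(\epsilon\bar\tau)$. Otherwise let $\bar L$ be an orthonormal basis for $L$, and let $R=\Phi-P_L\Phi$. With probability at least $0.98$ over $S_2$,
$$\|\Phi-LZ\|_F^2=\|R\|_F^2+\|(S_2\bar L)^\dagger S_2R\|_F^2\le\|R\|_F^2+4\|\bar L^\top S_2^\top S_2R\|_F^2\le(1+\epsilon)\|R\|_F^2.$$
Also $ZC=I$, so $Z$ has full row rank and $V$ is well defined. By Lemma 9,
$$\|\Phi-\Phi P_V\|_F^2\le\|\Phi-LZ\|_F^2\le\tau+O(\epsilon\bar\tau).$$
Rescaling $\epsilon$ by a constant gives Definition 1. The total failure probability is below $0.1$.

**Communication.** Since $r/\gamma=k/(c_0\epsilon)$, we have $Nk\le Nr=\tilde O(k^2/\epsilon^2)$. The number of values sent in each step is as follows.

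| Step | Values sent |
|---|---|
| Weights | $\tilde O(sk^2)$ |
| Coarse subspace | $O(t^2)=\tilde O(k^2/\epsilon^2)$ |
| Predictions and refinement | $\tilde O((N+t)k+Nr)=\tilde O(k^2/\epsilon^2)$ |
| Embedding | $O(Nk+stk)=\tilde O(k^2/\epsilon^2+sk^2/\epsilon)$ |

Each step takes a constant number of rounds.

**Precision.** With high probability, every transmitted value has magnitude $\mathcal N^{O(1)}$; we abort otherwise. Round each value to a multiple of $\mathcal N^{-c}$, for a large constant $c$, keeping symmetric matrices symmetric. Each value then takes $O(\chi)$ bits. The quantities $\lambda,\nu,\mu$ and $\pi_j$ are all at least $\mathcal N^{-O(1)}$, and the analysis is affected as follows.

- In Step 1, the rounding error in $G$ is negligible against $\lambda I$. It fits in the slack between $1\pm\frac14$ and $1\pm\frac12$. Sampling uses integer weights and is exact.
- In Step 2, define $\mu,W,\Lambda$ from the rounded $Y$, and include the rounding error in $Y'$. Proving (6) and the bounds by $\xi^2$ with slightly better constants absorbs this error. The rest of Lemma 6 is unchanged.
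- In Step 3, each $f_j$ solves a ridge problem with $\lambda\ge\mathcal N^{-O(1)}$, so it moves negligibly. Rounding the requested entries adds a negligible matrix to $\Xi$. Lemmas 7–9 still hold.
- In Step 4, $\sigma_{\min}(L)\ge\sqrt\mu$, $\|C\|_2\le\mathcal N^{O(1)}$ and $\sigma_{\min}(Z)\ge1/\|C\|_2$. Every inverted matrix therefore has polynomially bounded norm and inverse. For large $c$, the error increases by at most $\epsilon\Delta$, and $\|V^\top V-I\|_2\le\epsilon$. ∎

## 5 Lower Bound

Throughout this section, let $b=k-1$, $m=\lceil k/\epsilon^2\rceil$ and $a=sk/\epsilon$. Let $\mathcal U$ be the set from Fact 4.

### 5.1 Learning a Hidden Rotation

**Lemma 10** Let $U$ be uniform in $\mathcal U$, and let $X,X'\in\mathbb R^{m\times b}$ have independent $N(0,1/m)$ entries. Alice holds $X$, and Bob holds $Y=\rho XU+\sqrt{1-\rho^2}\,X'$. If Bob identifies $U$ with probability at least $3/4$, then the protocol uses $\Omega(k^2/\rho^2)$ bits.

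**Proof** By averaging, we may take the protocol to be deterministic. Suppose it uses $c$ bits.

For fixed $U$, the entries of $XU$ and $Y$ form independent Gaussian pairs with correlation $\rho$. Alice's input is a function of $XU$. So Fact 3 bounds by $\rho^2c$ the divergence of the law of $(\Pi,Y)$ from its law when $X$ and $Y$ are independent. The latter law does not depend on $U$, and under it Bob succeeds with probability $1/|\mathcal U|$.

Average over $U$ and apply data processing to the event that Bob succeeds:
$$\rho^2c\ge D_{\rm KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/|\mathcal U|)\big)=\Omega(\log|\mathcal U|)=\Omega(k^2).\qquad∎$$

### 5.2 From Kernels to Matrices

Let $B=[B^1,\dots,B^s]$ have $m$ rows and $n'$ columns. Server $i$ holds $B^i$, which has $b$ columns or none, and $\|B^i\|_F\le a^3$. Let $P^*$ project onto the top $b$ right singular vectors of $B$, and put
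$$\tau_B=\sum_{i>b}\sigma_i(B)^2,\qquad g=\sigma_b(B)^2-\sigma_{b+1}(B)^2 .$$

**Lemma 11** Suppose $g>0$. Without communication, the servers can form an instance as in Theorem 2, and convert any valid embedding of it into a matrix $V=\binom{V_+}{V_-}$ with the following properties. Both $V_+$ and $V_-$ have one row for each column of $B$, held by the owner of that column. Moreover $\frac12I\preceq V^\top V\preceq2I$, and
$$\big\|P_V-\mathrm{diag}(\mathbf 1\mathbf 1^\top/n',\,P^*)\big\|_F^2\le2\epsilon(\tau_B+1)/g.$$

**Proof** Let $\psi(u)=\frac12(1,u)$ for the polynomial kernel and $\psi(u)=u$ for the Gaussian kernel, padded with zeros. The corresponding feature vectors are
$$2^{-q}(1,u)^{\otimes q}\qquad\text{and}\qquad e^{-\|u\|^2/2}\big(u^{\otimes l}/\sqrt{l!}\big)_{l\ge0}.$$
In both cases, for $\|u\|\le1$,
$$\phi(\psi(u))=\phi_0+c_2Ju+O(\|u\|^2).$$
Here $\phi_0\ne0$, $J$ is an isometry whose range is orthogonal to $\phi_0$, and the constants depend only on the kernel.

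Let $\alpha$ be a sufficiently small inverse power of $a$. Replace each column $u$ of $B$ by the two points $\psi(\pm\alpha u)$, rounded to within distance $\alpha^2$. Replace each pair of feature columns by its sum and difference divided by $\sqrt2$, and do the same to each pair of output rows. This is a local orthogonal transformation.

After dividing by $\sqrt2c_2\alpha$, the feature matrix is within Frobenius distance $\alpha a^{O(1)}$ of
$$\Phi^\circ=\big[(c_2\alpha)^{-1}\phi_0\mathbf 1^\top,\ JB\big].$$
The top $k$ right singular vectors of $\Phi^\circ$ have projector $\bar P=\mathrm{diag}(\mathbf 1\mathbf 1^\top/n',P^*)$. Its tail is $\tau_B$ and its gap is $g$.

The perturbation changes each residual norm by at most $\alpha a^{O(1)}$, and $\tau_B\le a^{O(1)}$. So for small $\alpha$, and then large $c_\kappa$,
$$\mathrm{ex}:=\|\Phi^\circ(I-P_V)\|_F^2-\tau_B\le\epsilon(\tau_B+1).$$
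Put $z_1=\mathrm{tr}\,\bar P(I-P_V)$ and $z_2=\mathrm{tr}\,(I-\bar P)P_V$. Then $z_2\le z_1$, because $V$ has at most $k$ columns. Thus
$$\mathrm{ex}\ge\sigma_k(\Phi^\circ)^2z_1-\sigma_{k+1}(\Phi^\circ)^2z_2\ge gz_1.$$
Since $\|P_V-\bar P\|_F^2=z_1+z_2\le2z_1$, the lemma follows. ∎

### 5.3 Two Hard Instances

Fix a small constant $\delta$, and then take $\epsilon_0$ small in terms of $\delta$. The constants in $O(\cdot)$ below do not depend on $\delta$.

Let $U_2,U_3,\dots$ be uniform in $\mathcal U$, and let $X,X_2,X_3,\dots\in\mathbb R^{m\times b}$ have $N(0,1/m)$ entries, all independent. Servers $1,\dots,s'$ hold
$$B^1=\sqrt w\,X,\qquad B^i=\rho XU_i+\sqrt{1-\rho^2}\,X_i\quad(2\le i\le s').$$
The other servers hold nothing. A server whose block has norm above $a^3$ uses zeros instead; this does not occur on the events below. The two instances use these parameters.

| Instance | $s'$ | $w$ | $\rho$ | $\zeta$ |
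|---|---|---|---|---|
| I | $2$ | $1$ | $\epsilon/\delta^2$ | $1/2$ |
| II | $s$ | $a^4$ | $\sqrt\epsilon/\delta$ | $\rho/\sqrt w$ |

Write $V_-^i$ for the rows of $V_-$ held by server $i$, and put $G=V^\top V$.

**Lemma 12** In either instance, run a protocol as in Theorem 2, and choose $i$ uniformly from $\{2,\dots,s'\}$. With probability at least $0.8$, we have $\frac12I\preceq G\preceq2I$ and
$$\big\|V_-^1G^{-1}(V_-^i)^\top-\zeta U_i\big\|_F=O(\delta\zeta\sqrt b),\qquad\|V_-^i\|_F=O(\zeta\sqrt b).$$

**Proof** We show that, with probability at least $0.95$ over the input and $i$,
$$\frac{\epsilon(\tau_B+1)}{g}=O(\delta^2\zeta^2s'b),\qquad\|P^*_{1i}-\zeta U_i\|_F=O(\delta\zeta\sqrt b),\qquad\mathrm{tr}\,P^*_{ii}=O(\zeta^2b).\tag{7}$$
Subscripts here denote blocks indexed by servers.

These bounds suffice. Suppose the protocol succeeds. By Lemma 11 and Markov's inequality, for $99\%$ of the $i$, the rows of $P_V-\bar P$ corresponding to $V_-^i$ have Frobenius norm $O(\delta\zeta\sqrt b)$. The relevant block of $P_V$ is $V_-^1G^{-1}(V_-^i)^\top$, which gives the first claim. The same rows have norm $\|V_-^iG^{-1/2}\|_F$ in $P_V$ and norm $(\mathrm{tr}\,P^*_{ii})^{1/2}$ in $\bar P$, which gives the second.

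*Instance I.* With probability $0.99$, the Gram matrix of $[X,X_2]$ is $I+O(\sqrt{b/m})=I+O(\epsilon)$. Then
$$B^\top B=\begin{pmatrix}I&\rho U_2\\\rho U_2^\top&I\end{pmatrix}+O(\epsilon).$$
The displayed block matrix has eigenvalues $1\pm\rho$, each with multiplicity $b$. So $g\ge\rho$ and $\tau_B\le2b$. By the Davis–Kahan theorem,
$$P^*=\frac12\begin{pmatrix}I&U_2\\U_2^\top&I\end{pmatrix}+O(\epsilon/\rho).$$
Since $\epsilon/\rho=\delta^2$, this proves (7).

*Instance II.* Let $R=[B^2,\dots,B^s]$. With probability $0.98$, we have $\|R\|_F^2=O(sb)$ and all singular values of $X$ lie in $[\frac12,2]$. Then $\tau_B\le\|R\|_F^2$ and $g\ge w/8$. This proves the first bound in (7), since $\epsilon/w=\delta^2\zeta^2$.

Let $f$ be a Lipschitz function that equals $0$ on $[0,\frac18]$ and $1/x$ on $[\frac14,\infty)$. Then
$$P^*=w^{-1}B^\top f(XX^\top+RR^\top/w)\,B.$$
A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So the middle factor is within $O(\|R\|_F^2/w)$ of $(XX^\top)^\dagger$. Since $w=a^4$, it follows that
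$$\|\sqrt w\,P^*_{1i}-X^\dagger B^i\|_F=O(\epsilon^4),\qquad w\,\mathrm{tr}\,P^*_{ii}\le\|X^\dagger B^i\|_F^2+O(\epsilon^4).$$
Finally, $X^\dagger B^i=\rho U_i+\sqrt{1-\rho^2}\,X^\dagger X_i$. Conditionally on such an $X$,
$$\mathbb E\|X^\dagger X_i\|_F^2\le4b^2/m\le4\delta^2\rho^2b.$$
Markov's inequality gives the other two bounds in (7). ∎

### 5.4 Proof of Theorem 2

Suppose the protocol uses at most $c$ bits. In every execution, at least $99\%$ of the links to servers $2,\dots,s'$ carry at most $100c/(s'-1)$ bits. So there is a fixed $i$ for which, with probability above $3/4$, its link is this short and the conclusions of Lemma 12 hold.

We build a protocol for Lemma 10 with $U=U_i$. Bob plays server $i$. Alice knows $X$ and plays the center and all other servers, drawing their rotations and noise herself. They abort if the link exceeds its budget.

At the end, Alice sends approximations of $V_-^1$ and of her servers' contribution to $G$, each within $\delta$ in spectral norm. On success, both matrices have size at most $k\times k$ and norm at most $2$. A volume argument shows that $O(k^2\log(1/\delta))$ bits describe them.

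Bob adds his own contribution to $G$. Since $G\succeq\frac12I$, he now knows $V_-^1G^{-1}$ within $O(\delta)$ in spectral norm. He multiplies by $(V_-^i)^\top/\zeta$. By Lemma 12, the result is within $O(\delta\sqrt b)$ of $U_i$ in Frobenius norm. For small $\delta$, this identifies $U_i$ by Fact 4.

Lemma 10 now gives
$$\frac{100c}{s'-1}+O\big(k^2\log(1/\delta)\big)\ge\Omega(k^2/\rho^2).$$
For small $\epsilon_0$, the second term on the left is at most half of the right side. Instance I then gives $c=\Omega(k^2/\epsilon^2)$, and Instance II gives $c=\Omega(sk^2/\epsilon)$. ∎

## 6 Conclusion

When each server needs only its own rows of a well-conditioned KPCA embedding, $\tilde O(sk^2/\epsilon+k^2/\epsilon^2)$ bits suffice for every bounded kernel, given shared randomness and an inverse polynomial additive error. For polynomial and Gaussian kernels this is optimal up to logarithmic factors, in the range of Theorem 2. The first term pays for every server to align its points with the common subspace, and the second pays for finding that subspace. The results leave open the complexity when $d$ is well below $k/\epsilon^2$, and whether the same communication can be attained in input sparsity time.
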